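# Asymptotically sharp switching thresholds for a DY-type spectral conjugate gradient method for nonlinear monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spectral conjugate gradient projection methods solve monotone equations without derivatives. The MDY method of Aji et al. (2021) adds a combined Dai–Yuan (DY) and conjugate descent (CD) term to the spectral direction whenever a secant test with constant $\mu$ is passed. It was stated to converge for every solvable monotone Lipschitz equation. We disprove this statement and determine how fast $\mu$ must grow with the Lipschitz constant $L$ when the other parameters are fixed. Let $\delta$ be the relaxation factor and $1/c$ the exponent in the line search. If $\delta<1$, the threshold for convergence from every starting point has exact order $L^{1+1/c}$. If $\delta\ge1$, one linear system in at most three variables defeats every $\mu$. We also consider starting points within a small, problem-independent distance of the solution set. Assume a unit initial step, a backtracking factor below $1/\delta$, and nonincreasing CD weights with limit $\theta$. The threshold is then asymptotic to $(1-\theta)\omega L$, where $\omega=3\sqrt3\,\delta/(4-\delta)^{3/2}$ for $\delta<1$ and $\omega=1$ otherwise. Without constraints, the first value becomes $\delta/(2-\delta)$. These constants come from a sharp angle estimate for relaxed hyperplane projection steps with monotone mappings.

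**Keywords:** nonlinear monotone equations; spectral conjugate gradient method; projection method; descent property; lower bounds

**Mathematics Subject Classification:** 65K05, 65H10, 90C30

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be monotone and Lipschitz continuous with constant $L$, and let $\Omega\subset\mathbb R^n$ be closed and convex. We study the problem

$$F(x)=0,\qquad x\in\Omega. \tag{1.1}$$

Large problems of this form occur, for example, in sparse signal recovery [1], where methods that store only a few vectors are preferred.

Most such methods use the hyperplane projection technique of Solodov and Svaiter [2], which Wang et al. [3] carried over to constrained problems. Yu et al. [4] combined it with the spectral parameter of Barzilai and Borwein [5]. Liu and Li [6, 7] then added the DY parameter [8] to spectral directions, and Liu and Feng [9] gave another DY-type method. Aji et al. [10] pointed out that the analysis in [7] needs $L<1-r$, where $r\in(0,1)$. Their own method, MDY, uses a convex combination of the DY parameter and a modified CD parameter, switched on by a test with a constant $\mu>1$. Their convergence theorem [10, Theorem 2.8] states no restriction on $L$.

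Later general frameworks safeguard the direction or take sufficient descent as a hypothesis [11, 12]. Recent spectral methods build descent into the formula for the direction [13]. These results do not decide when MDY converges, because its descent property is the point in question. The proof of that property in [10] uses the unstated condition $\mu>L+r$, where $r$ is the shift in the spectral parameter. It also contains an invalid inequality. We show that $\mu>L+r$ is not the correct condition, and we find what replaces it. The contributions are as follows.

- We bound the angle between the new residual and the old direction after any relaxed hyperplane projection step for a monotone mapping (Lemma 2.7). The constants are best possible. For $\delta<1$ they improve on the Cauchy–Schwarz estimate normally used in descent proofs. To our knowledge, this bound is new.
- For $\delta\ge1$, we give a linear system on which MDY breaks down for every $\mu$, from an open set of starting points that depends on $\mu$ (Theorem 3.2).
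- For $\delta<1$, we prove that the threshold on $\mu$ for global convergence has exact order $L^{1+1/c}$ as $L\to\infty$ (Theorem 3.4).
- We find the exact asymptotic constant of the threshold for uniform local convergence, with and without constraints (Theorem 4.5). This result assumes a unit initial step, a backtracking factor below $1/\delta$, and nonincreasing weights. The parameters of [10, Section 3] satisfy these conditions.

The lower bounds concern MDY as published, and Remark 2.9 gives a restart that avoids them. Section 2 recalls the algorithm and proves the upper bounds. Sections 3 and 4 contain the global and local lower bounds, and Section 5 concludes.

## 2. Algorithm: Angle estimate and convergence result

**Definition 2.1.** *The projection $P_\Omega(x)$ is the point of $\Omega$ nearest to $x$.*

For $x\in\mathbb R^n$ and $y\in\Omega$, it satisfies

$$(x-P_\Omega(x))^T(y-P_\Omega(x))\le0,\qquad \|P_\Omega(x)-y\|\le\|x-y\|. \tag{2.1}$$

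We call (1.1), in any dimension, an *$L$-problem* if the following assumptions hold.

- (A1) $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y\in\mathbb R^n$.
- (A2) $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.
- (A3) The solution set $S$ of (1.1) is nonempty.

Write $F_k=F(x_k)$ and

$$s_k=x_{k+1}-x_k,\quad Y_k=F_{k+1}-F_k,\quad u_k=\frac{d_k}{\|d_k\|},\quad \frac1{\nu_{k+1}}=r+\frac{s_k^TY_k}{\|s_k\|^2}.$$

An index $k\ge1$ is *active* if

$$Y_{k-1}^Tu_{k-1}>\mu\|F_k\|. \tag{2.2}$$

The following is [10, Algorithm 2.2] with zero stopping tolerance.

**Algorithm 2.2 (MDY).**

***Step 0.*** Take $x_0\in\Omega$, $\kappa\in(0,1]$, $\beta\in(0,1)$, $\delta\in(0,2)$, $\mu>1$, $c\ge1$, $r,\sigma,\gamma>0$ and weights $\theta_k\in(0,1)$. Set $k=0$.

***Step 1.*** Stop if $F_k=0$.

***Step 2.*** Put $d_0=-F_0$. For inactive $k\ge1$, put $d_k=-\nu_kF_k$. For active $k$, put

$$d_k=-\nu_kF_k+\left[\frac{1-\theta_k}{Y_{k-1}^Tu_{k-1}}+\frac{\theta_k}{\max\{-F_k^Tu_{k-1},\gamma\}}\right]\|F_k\|^2u_{k-1}. \tag{2.3}$$

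***Step 3.*** Let $\Lambda_k$ be the largest $t\in\{\kappa\beta^i:i=0,1,\dots\}$ with

$$-F(x_k+td_k)^Td_k\ge\sigma t\|d_k\|^2\min\{1,\|F(x_k+td_k)\|^{1/c}\}. \tag{2.4}$$

***Step 4.*** Put $z_k=x_k+\Lambda_kd_k$. Stop if $F(z_k)=0$. Otherwise put

$$x_{k+1}=P_\Omega\left[x_k-\delta\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}F(z_k)\right],$$

increase $k$ by one and return to Step 1.

A run is *successful* if all its steps are defined and it either stops at a zero of $F$ or converges to a point of $S$. As in [10], a stop in Step 4 is accepted without testing whether $z_k\in\Omega$.

A run *breaks down* at $k$ if $F_k^Td_k>0$. By (A1), the left side of (2.4) is then negative for every $t>0$, so the line search never ends.

**Definition 2.3.** *Fix all parameters except $\mu$. The global threshold $\mu_{\rm glob}(L)$ is the supremum of those $\mu>1$ for which some run on some $L$-problem is unsuccessful. The local threshold $\mu_{\rm loc}(L)$ is the supremum of those $\mu>1$ for which, for every $R>0$, some run on some $L$-problem with $\operatorname{dist}(x_0,S)\le R$ is unsuccessful. Allowing only $\Omega=\mathbb R^n$ defines $\mu^0_{\rm loc}(L)$. An empty supremum is taken to be $1$.*

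**Remark 2.4.** Put $a_k=F_k^Tu_{k-1}$. If $k$ is inactive or $a_k\le0$, then $F_k^Td_k\le-\nu_k\|F_k\|^2$. If $k$ is active and $a_k>0$, then

$$\frac{F_k^Td_k}{\|F_k\|^2}=-\nu_k+(1-\theta_k)\frac{a_k}{Y_{k-1}^Tu_{k-1}}+\frac{\theta_ka_k}{\gamma}. \tag{2.5}$$

The last term is positive. It is lost in [10, (2.17)], where the maximum in the CD denominator is replaced by $-F_k^Td_{k-1}$, which in this case is negative.

The first lemma is standard [2, 10].

**Lemma 2.5.** *Suppose (A1)–(A3) hold and $F_k^Td_k<0$. Then Step 3 ends with*

$$\Lambda_k\ge\min\left\{\kappa,\frac{\beta|F_k^Td_k|}{(L+\sigma)\|d_k\|^2}\right\}. \tag{2.6}$$

*If $F(z_k)\ne0$, then $h_k=F(z_k)^T(x_k-z_k)/\|F(z_k)\|$ is positive and*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\delta(2-\delta)h_k^2\qquad(x^*\in S). \tag{2.7}$$

*Moreover, $0<\|s_k\|\le\delta h_k$ and $1/(L+r)\le\nu_{k+1}\le1/r$.*

*Proof.* The left side of (2.4) is at least $|F_k^Td_k|-Lt\|d_k\|^2$, and the right side is at most $\sigma t\|d_k\|^2$. This gives (2.6). Positivity of $h_k$ follows from (2.4).

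By (A1), $F(z_k)^T(x_k-x^*)\ge h_k\|F(z_k)\|$. Using (2.1) and expanding the square gives (2.7), and hence $s_k\ne0$. The remaining bounds follow from (2.1), (A1) and (A2). ∎

Because of the switch (2.2), plain descent is enough for convergence.

**Lemma 2.6.** *A run on an $L$-problem is successful if all its directions satisfy $F_k^Td_k<0$.*

*Proof.* All steps are defined by Lemma 2.5. Suppose the run is infinite. By (2.7), $\{x_k\}$ is bounded and $h_k\to0$, so $s_k\to0$. If infinitely many indices are active, then $\mu\|F_k\|<L\|s_{k-1}\|\to0$ along them.

Otherwise $d_k=-\nu_kF_k$ for large $k$. Then $\|F(z_k)\|\le M$ for some $M\ge1$, and (2.4) and (2.6) give

$$h_k\ge\frac\sigma M\|z_k-x_k\|^2,\qquad \|z_k-x_k\|\ge\min\left\{\frac\kappa{L+r},\frac\beta{L+\sigma}\right\}\|F_k\|.$$

Thus $F_k\to0$. In both cases some cluster point lies in $S$, and (2.7) makes it the limit. ∎

For $0<\delta<1$, define

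$$\omega=\frac{3\sqrt3\,\delta}{(4-\delta)^{3/2}},\qquad \omega_0=\frac\delta{2-\delta}. \tag{2.8}$$

Both numbers are below $1$. For $\delta\ge1$, put $\omega=\omega_0=1$.

**Lemma 2.7 (Angle estimate).** *Let $F$ be monotone, $x\in\Omega$, and $w=F(x+p)$ with $w^Tp<0$. Put $x^+=P_\Omega[x+\delta(w^Tp)w/\|w\|^2]$. Then*

$$F(x^+)^Tp\le\omega\|F(x^+)\|\,\|p\|. \tag{2.9}$$

*If $\Omega=\mathbb R^n$, then $\omega$ may be replaced by $\omega_0$. If $\delta<1$ and $F(x^+)^Tp>0$, then also*

$$\frac{|w^Tp|}{\|p\|}\le\frac\delta{1-\delta}\|F(x^+)\|. \tag{2.10}$$

*Proof.* We may assume that $\delta<1$ and $F(x^+)^Tp>0$. Put $e=-w/\|w\|$ and $s=x^+-x$. The first inequality in (2.1) gives

$$\|s\|^2\le\delta(e^Tp)(e^Ts). \tag{2.11}$$

Hence $e^Ts\le\|s\|\le\delta e^Tp$. By monotonicity at $x^+$ and $x+p$,

$$F(x^+)^T(s-p)\ge w^T(s-p)\ge(1-\delta)|w^Tp|>0. \tag{2.12}$$

Since $\|s\|\le\delta\|p\|$, this proves (2.10). It also gives $F(x^+)^Ts>F(x^+)^Tp>0$.

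Let $\phi_1,\phi_2,\phi_3$ be the angles between consecutive vectors in the list $p,e,s,F(x^+)$, and let $\psi$ be the angle between $p$ and $F(x^+)$. All four angles lie in $[0,\pi/2)$, and $\psi\le\phi_1+\phi_2+\phi_3$. The function $\log\cos$ is concave and decreasing on $[0,\pi/2)$. Therefore (2.11) and (2.12) give

$$\cos\psi\le\delta\cos\phi_1\cos\phi_2\cos\phi_3\le\delta\cos^3(\psi/3).$$

With $C=\cos(\psi/3)$, this reads $4C^3-3C\le\delta C^3$. Thus $C^2\le3/(4-\delta)$ and $\cos\psi\le\delta C^3\le\omega$.

If $\Omega=\mathbb R^n$, then $\phi_2=0$. With $C=\cos(\psi/2)$, the same argument gives $\cos\psi=2C^2-1\le\delta C^2$. Thus $C^2\le1/(2-\delta)$ and $\cos\psi\le\omega_0$. ∎

**Theorem 2.8.** *Let $\theta=\inf_{k\ge1}\theta_k$. Then*

$$\mu_{\rm loc}(L)\le\max\{1,(1-\theta)\omega(L+r)\}, \tag{2.13}$$

*and the same bound holds for $\mu^0_{\rm loc}$ with $\omega_0$. If $\delta<1$ and $D=\delta/(1-\delta)$, then*

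$$\mu_{\rm glob}(L)\le\max\left\{1,\ 2(L+r),\ \frac{\delta DL}\sigma,\ \frac{\delta DL}\sigma\left(\frac{2(L+r)}{D\gamma}\right)^{1/c}\right\}. \tag{2.14}$$

*Proof.* By Lemma 2.6, an unsuccessful run has a first index $k$ with $F_k^Td_k\ge0$. This index is active and $a_k>0$. Put $\rho=\|F_k\|$. From (2.2), (2.5) and (2.9),

$$\frac\rho\gamma>\frac1{L+r}-\frac{(1-\theta)\omega}\mu. \tag{2.15}$$

By (2.7), $\rho\le L\operatorname{dist}(x_0,S)$. If $\mu>(1-\theta)\omega(L+r)$, this bounds $\operatorname{dist}(x_0,S)$ below by a positive number independent of the problem. This proves (2.13). The unconstrained case is identical.

Now let $\delta<1$ and $\mu\ge2(L+r)$. Then (2.15) gives $\rho\ge\gamma/(2(L+r))$. Put $P=\|z_{k-1}-x_{k-1}\|$ and $W=|F(z_{k-1})^Tu_{k-1}|>0$. The line search gives $W\ge\sigma P\min\{1,W^{1/c}\}$, and (2.10) gives $W\le D\rho$. Hence

$$\sigma P\le\max\{W,W^{1-1/c}\}\le D\rho\max\{1,(D\rho)^{-1/c}\}.$$

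Since $k$ is active, $\mu\rho<L\|s_{k-1}\|\le L\delta P$. Combining these estimates proves (2.14). ∎

**Remark 2.9.** (a) Suppose $d_k$ is reset to $-\nu_kF_k$ whenever (2.3) gives $F_k^Td_k\ge0$. The proof of Lemma 2.6 is unchanged, so this modified method is successful for all $L$, $\mu$ and $\delta\in(0,2)$.

(b) Lemma 2.7 applies to other projection methods. For $d_k=-F_k+\beta_kd_{k-1}$ with $0\le\beta_k\le\zeta\|F_k\|/\|d_{k-1}\|$, it gives $F_k^Td_k\le-(1-\zeta\omega)\|F_k\|^2$. For $\delta<1$, the customary range $\zeta<1$ (see, for example, [12, (30)]) therefore extends to $\zeta<1/\omega$.

## 3. Lower bounds for global convergence

In this section $\Omega=\mathbb R^n$.

**Example 3.1.** Take the parameters of [10, Section 3]: $r=0.001$, $\theta_k=1/(k+1)$, $\mu=1.9$, $\gamma=0.9$, $\sigma=0.02$, $c=2$, $\kappa=1$, $\beta=0.7$ and $\delta=1.1$. Let $F(x)=0.95x$ on $\mathbb R$, so that $\mu>L+r$, and let $x_0=100$.

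The unit step is accepted, giving $z_0=5$ and $x_1=-4.5$. Thus $a_1=\|F_1\|=4.275$ and $Y_0^Tu_0=99.275$, so index $1$ is active. The right side of (2.5) exceeds $-1/0.951+2.375>0$, and the run breaks down. Hence Lemma 2.4 and Theorem 2.8 of [10] fail even when $\mu>L+r$.

No choice of parameters with $\delta\ge1$ removes this failure.

**Theorem 3.2.** *Let $\delta\ge1$. There is a nonsingular matrix $A$ of order at most three, depending only on $\delta,\kappa,\beta,\sigma$, such that $F(x)=Ax$ is monotone and has the following property. For every choice of the other parameters, MDY breaks down at $k=1$ from a nonempty open set of starting points. In particular, $\mu_{\rm glob}(L)=\infty$ for $L\ge\|A\|$.*

*Proof.* For a matrix $M$, put $N=M-M^2$ and

$$Q(x)=\frac{x^TMx}{\|x\|^2},\qquad T(x)=x-\delta\frac{(Nx)^TMx}{\|Nx\|^2}Nx.$$

We first find a nonsingular $M$ with $Q\ge0$ and a point $\bar x$ such that

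(i) $\beta<Q(M\bar x)<1$, $N\bar x\neq0$ and $T(\bar x)=0$;

(ii) $(MT(x))^TMx<0$ at points $x$ arbitrarily close to $\bar x$.

If $\delta>1$, take $M=\operatorname{diag}(1-\varepsilon,\varepsilon)$. Then $N=\varepsilon(1-\varepsilon)I$ and $T(x)=(1-\delta Q(x))x$. For small $\varepsilon>0$ there is a unit vector $\bar x$, not an eigenvector, with $Q(\bar x)=1/\delta$. As $\varepsilon\to0$, we have $\bar x_1^2\to1/\delta$, so $Q(M\bar x)$ tends to $1$ from below. This gives (i) for small $\varepsilon$. Nearby points with $Q(x)>1/\delta$ give (ii).

If $\delta=1$, take $\bar x=(1,0,0)$ and

$$M=\begin{pmatrix}1&-\varepsilon&1\\ \varepsilon&0&0\\0&0&1/2\end{pmatrix},\qquad\text{so that}\qquad N=\begin{pmatrix}\varepsilon^2&0&-1/2\\0&\varepsilon^2&-\varepsilon\\0&0&1/4\end{pmatrix}.$$

Here $y^TMy=y_1^2+y_1y_3+y_3^2/2\ge0$, $\det M=\varepsilon^2/2$ and $Q(M\bar x)=1/(1+\varepsilon^2)$. So (i) holds for small $\varepsilon>0$. For $x=(1,0,\eta)$,

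$$\frac{Nx}{\|Nx\|}=\Big(1,-\frac\eta\varepsilon,\frac\eta{4\varepsilon^2}\Big)+O(\eta^2),\qquad T(x)=\eta\Big(0,\frac1\varepsilon,1-\frac1{4\varepsilon^2}\Big)+O(\eta^2).$$

Since $M^TM\bar x=(1+\varepsilon^2,-\varepsilon,1)$, we get $(MT(x))^TMx=-\eta/(4\varepsilon^2)+O(\eta^2)$. This gives (ii).

Now choose $\alpha\in\{\kappa\beta^i\}$ with $\sigma\alpha<1-Q(M\bar x)$, and put $A=M/\alpha$. At $k=0$, the left side of (2.4) equals $\|d_0\|^2(1-tQ(Mx_0)/\alpha)$. If the direction of $x_0$ is close to that of $\bar x$, every $t\ge\alpha/\beta$ is rejected and $t=\alpha$ is accepted. Then $x_1=T(x_0)$.

As $x_0\to\bar x$, we have $F_1\to0$ and $Y_0^Tu_0\to\|A\bar x\|>0$. Given $\mu$, we can therefore choose $x_0$ as in (ii) so that index $1$ is active and $a_1>0$. Multiplying $x_0$ by a large positive number preserves both properties and makes $\theta_1a_1/\gamma>1/r\ge\nu_1$. By (2.5), the run breaks down. All the required inequalities are strict, so they persist near this starting point. ∎

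For $\delta<1$ we need a mapping on which one step reduces the residual sharply and leaves $a_1>0$. We write $t_+=\max\{t,0\}$.

**Lemma 3.3.** *Let $\delta\le1$ and $0<\phi<\pi/2$. Put*

$$u=(1,0),\quad e=(\cos\phi,\sin\phi),\quad x^+=\delta(\cos\phi)e,\quad \xi=\delta\cos^2\phi.$$

*Let $g$ be a unit vector with $g^Tx^+>g^Tu>0$. There are constants $\lambda,C>0$ with the following property. For every small $\varepsilon>0$, some convex function on $\mathbb R^2$ has a $(1/\xi+C\varepsilon)$-Lipschitz gradient $G$ that vanishes at a point with positive first coordinate and satisfies*

$$\begin{gathered}G(u)=-\lambda\varepsilon e,\qquad G(x^+)=\varepsilon g,\\ G(-tu)=-u\quad(t\ge0),\qquad G(tu)^Tu>0\quad(t\ge1/\beta).\end{gathered} \tag{3.1}$$

*Proof.* Take the points $y^1=0$, $y^2=x^+$, $y^3=u$, $y^4=(1,\eta)$ and the unit vectors $g_1=-u$, $g_2=g$, $g_3=-e$. For small $\eta>0$, we have $g_i^T(y^i-y^j)>0$ whenever $i<j$.

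Choose $b_i$ strictly between $\max_{j>i}g_i^Ty^j$ and $g_i^Ty^i$. Put $l_4=0$ and $l_i(y)=\lambda_i(g_i^Ty-b_i)$ for $i\le3$. Choose $0<\lambda_3<\lambda_2<\lambda_1$ in turn, so large that $l_i(y^i)>l_j(y^i)$ for $j>i$. For $j<i$ we have $l_j(y^i)<0\le l_i(y^i)$. Thus $l_i$ is strictly the largest of the four functions at $y^i$. Along the ray $\{-tu:t\ge0\}$, the differences $l_1-l_j$ do not decrease with $t$. After a common rescaling, we may take $\lambda_2=1$.

Convolve $\max_i l_i$ with a smooth probability density of small support, and let $H$ be the gradient of the resulting convex function. Then $H$ is bounded and Lipschitz, $H(y^i)=\nabla l_i$, and $H(-tu)=-\lambda_1u$ for $t\ge0$. Define

$$G(y)=\varepsilon H(y)+\frac{1-\varepsilon\lambda_1}\xi\Big[(y_1-1)_+-\min\{\xi,(\xi-y_1)_+\}\Big]u.$$

The bracket is nondecreasing and $1$-Lipschitz in $y_1$. It equals $-\xi$ for $y_1\le0$ and vanishes on $[\xi,1]$. For small $\varepsilon$, all the claims follow, with $\lambda=\lambda_3$ and $G(y^4)=0$. ∎

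**Theorem 3.4.** *Let $\delta<1$, and fix all parameters except $\mu$. There are $C_-,C_+>0$ such that, for all large $L$,*

$$C_-L^{1+1/c}\le\mu_{\rm glob}(L)\le C_+L^{1+1/c}.$$

*For every $1<\mu\le C_-L^{1+1/c}$, breakdown occurs at $k=1$ on an $L$-problem in which $F$ is the gradient of a convex function of two variables.*

*Proof.* The upper bound is (2.14). For the lower bound, use Lemma 3.3 with $\phi=\pi/4$ and with $g$ close to $(0,1)$ and $g^Tu>0$. Let $\alpha$ be the smallest member of $\{\kappa\beta^i\}$ that is at least $2/(\xi L)$. Then $\alpha<2/(\beta\xi L)$. Put

$$\rho=\frac{\gamma\delta\alpha}{\theta_1g^Tu},\qquad \varepsilon=\frac{\sigma\alpha(\lambda\rho)^{1/c}}{\lambda\cos\phi},\qquad P=\frac{\alpha\rho}\varepsilon,\qquad F(y)=\frac P\alpha\,G(y/P).$$

The number $\varepsilon$ is a fixed multiple of $\alpha^{1+1/c}$, so $1/\varepsilon\ge C_-L^{1+1/c}$ for some $C_->0$. For large $L$, the Lipschitz constant of $F$ is at most $2/(\xi\alpha)\le L$.

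Start at $x_0=0$, so that $d_0=(P/\alpha)u$. By (3.1), every $t\ge\alpha/\beta$ is rejected. At $t=\alpha$ the trial residual is $-\lambda\rho e$. This step is accepted, because $\lambda\rho\cos\phi=\sigma P(\lambda\rho)^{1/c}$. Hence $x_1=Px^+$ and $F_1=\rho g$.

Since $Y_0^Tu>P/\alpha=\rho/\varepsilon$, index $1$ is active whenever $\mu\le1/\varepsilon$. Moreover, $s_0^TY_0>P^2\xi/\alpha$ and $\|s_0\|^2=P^2\delta\xi$. Therefore $\nu_1<\delta\alpha=\theta_1a_1/\gamma$, and (2.5) gives breakdown. ∎

## 4. Lower bounds for local convergence

Throughout this section we assume that

$$\kappa=1,\qquad \beta\delta<1,\qquad \{\theta_k\}\text{ is nonincreasing with limit }\theta. \tag{4.1}$$

At small scales, the CD term and the right side of (2.4) become negligible. The *limit scheme* is Algorithm 2.2 with the second fraction in (2.3) deleted and with (2.4) replaced by $F(x_k+td_k)^Td_k<0$. For this scheme, (2.5) holds without its last term. A finite run is *strict* if neither the switch test nor the acceptance test ever has equal sides.

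**Lemma 4.1.** *Suppose that, for some $\mu>1$, a strict run of the limit scheme on an $L$-problem breaks down. Then $\mu_{\rm loc}(L)\ge\mu$. If $\Omega=\mathbb R^n$, then also $\mu^0_{\rm loc}(L)\ge\mu$.*

*Proof.* For $\tau>0$, the mapping $\tau F(\cdot/\tau)$ and the set $\tau\Omega$ form an $L$-problem with solution set $\tau S$. Run MDY from $\tau x_0$, and divide all points and directions by $\tau$. The result is a run for $(F,\Omega)$ in which $\gamma$ is replaced by $\gamma/\tau$ and the minimum in (2.4) by $\min\{1,(\tau\|F\|)^{1/c}\}$.

Let $\tau\to0$. By continuity, strictness and induction over the finitely many steps, this run eventually makes the same decisions as the limit run, and its points and directions converge to those of the limit run. So it breaks down for all small $\tau$, while $\operatorname{dist}(\tau x_0,\tau S)\to0$. ∎

The next lemma is a known consequence of Kirszbraun's theorem [14], which states that a nonexpansive map from a subset of $\mathbb R^n$ into $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$. Using it to build worst cases from finite data is standard in performance estimation [15].

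**Lemma 4.2.** *Suppose that any two members $(y,w)$ and $(y',w')$ of a finite subset of $\mathbb R^n\times\mathbb R^n$ satisfy*

$$L(w-w')^T(y-y')\ge\|w-w'\|^2. \tag{4.2}$$

*Then some monotone $L$-Lipschitz mapping $F$ has $F(y)=w$ for every member $(y,w)$.*

*Proof.* By (4.2), the assignment $y\mapsto y-2w/L$ is nonexpansive. Extend it to a nonexpansive map $U$ and put $F=\frac L2(I-U)$. ∎

**Lemma 4.3.** *Let $\delta<1$. If $0<\ell<(1-\theta)\omega$, then $\mu_{\rm loc}(L)\ge\ell L$ for all large $L$. The same holds for $\mu^0_{\rm loc}$ with $\omega_0$.*

*Proof.* We construct a run in $\mathbb R^3$ that first moves along a line to set the spectral parameter. An active step then turns the direction into a position where Lemma 2.7 is almost an equality.

*Step 1: The geometry.* Let $E(t)=(\cos t,\sin t,0)$. Define $i$, $\Omega$ and an acute angle $\chi_0$ as follows.

- For $\mu^0_{\rm loc}$, take $i=0$, $\Omega=\mathbb R^3$ and $\cos^2\chi_0=1/(2-\delta)$.
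- For $\mu_{\rm loc}$, take $i=1$, $\Omega=\{y:y_2\le0\}$ and $\cos^2\chi_0=3/(4-\delta)$.

For $\chi$ near $\chi_0$, put

$$f=E(0),\quad e=E(i\chi),\quad u=E((i+1)\chi),\quad b=\delta\cos^{i+1}\chi.$$

Then

$$P_\Omega[\delta(e^Tu)e]=bf. \tag{4.3}$$

At $\chi=\chi_0$ we have $f^Tu>b$, and $E(-\chi)^Tu=\cos((i+2)\chi)$ equals $\omega_0$ or $\omega$, respectively. For $\chi$ slightly larger than $\chi_0$,

$$E(-\chi)^T(bf-u)=\delta\cos^{i+2}\chi-\cos((i+2)\chi)>0.$$

Fix such a $\chi$. Take $v=E(t)$ with $t$ slightly below $\pi/2$, a unit vector $g$ close to $E(-\chi)$ with negative third coordinate, and a small $\eta>0$. These choices can be made so that

$$\begin{gathered}u=Af+Bv,\qquad A>b,\qquad 0<B<1,\\ f^Tv>0,\qquad e^Tv>0,\qquad g^Tv<0,\\ b\,g^Tf>g^Tu>0,\qquad \ell<(1-\theta)(1-\eta)g^Tu.\end{gathered} \tag{4.4}$$

For large $K$, the vector $\zeta=(1,0,K)\in\Omega$ has positive inner product with $f,e,v$ and negative inner product with $g$.

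Put $\mu=\ell L$, $L'=(1-\eta)L$, $\Gamma=bL'$ and $\rho=\Gamma f^Tu/\mu$. Note that $\rho$ does not depend on $L$. Fix $W>0$ and then $W'>0$, also independent of $L$, such that

$$(\rho g+We)^T(bf-u)>0,\qquad W'<\min\{We^Tv,\,-\rho g^Tv\}. \tag{4.5}$$

*Step 2: The points on the line.* Let $q_1=(1+\delta)/(2\delta)$ and $q_2=(3+\delta)/(4\delta)$, so that $1<q_1<q_2$. Put $m=\lceil\log L/\log\sqrt{q_1q_2}\,\rceil$ and

$$\Delta=\frac{(1-\theta_m)\Gamma^2}B,\qquad \Gamma'=\Delta+\Gamma f^Tv,\qquad T=\frac\Delta{\Gamma/A-r}.$$

As $L\to\infty$, $\Gamma'$ has order $L^2$, $T$ has order $L$, and $\Gamma'/T\sim(b/A)L'$. In particular, $\Gamma'/T\le L'$ for large $L$.

For $q\in[q_1,q_2]$, define the increasing sequence $\lambda_0=1$, $\lambda_{j+1}=r+q\lambda_j$. The ratio $\lambda_j/q^j$ lies between two positive constants. Hence $\lambda_{m-1}/L$ tends to $0$ for $q=q_1$ and to $\infty$ for $q=q_2$. By continuity, for large $L$ we can choose $q$ so that $\lambda_{m-1}=\delta\Gamma'/T$.

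Put $p=1-\delta q$, so that $(1-\delta)/4\le p\le(1-\delta)/2$. For $0\le j<m$, define

$$\Gamma_j=p^{\,j-m+1}\Gamma',\quad t_j=\frac{\delta\Gamma_j}{\lambda_j},\quad x_j=-(t_j+\dots+t_{m-1})v,\quad z_j=x_j+\frac{t_j}\delta v.$$

Then $t_{m-1}=T$ and $t_{j+1}\le pt_j$. Consequently,

$$\Gamma_j\le L't_j\le L'\|x_j\|,\qquad v^Tz_j\ge t_j\left(\frac{1-\delta}\delta-\frac p{1-p}\right)\ge\frac{1-\delta}{\delta(1+\delta)}\,T. \tag{4.6}$$

*Step 3: The mapping.* Prescribe

$$\begin{gathered}F(x_j)=-\Gamma_jv,\qquad F(z_j)=-W'v\qquad(0\le j<m),\\ F(0)=-\Gamma f,\qquad F(bf)=\rho g,\qquad F(u)=-We.\end{gathered}$$

Call $0,bf,u$ the central points. They have norm at most $1$, and their values are $O(L)$. We check (4.2) for large $L$, uniformly in $j$.

1. *Two of the points $x_j,z_j$.* All these points and their values are multiples of $v$. By (4.6), the slopes between neighbouring points lie in $[0,L']$, which gives (4.2).
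2. *A point $x_j$ and a central point.* Here $\|x_j\|\ge T\to\infty$ and $\Gamma_j/L\to\infty$. The two sides of (4.2) are $(1+o(1))L\Gamma_j\|x_j\|$ and $(1+o(1))\Gamma_j^2$. Use (4.6) and $L'=(1-\eta)L$.
3. *The point $0$ and $y\in\{bf,u\}$.* The two sides are $(1+o(1))L\Gamma f^Ty$ and $(1+o(1))\Gamma^2$. Use $f^Ty\ge b$ and $\Gamma=(1-\eta)bL$.
4. *The points $bf$ and $u$.* By (4.5), the left side is a fixed positive multiple of $L$. The right side is constant.
5. *A point $z_j$ and a central point with value $w$.* By (4.4) and (4.5), $-w^Tv-W'\ge c_0(\|w\|+1)$ for a constant $c_0>0$. By (4.6), the left side is at least a positive constant times $LT(\|w\|+1)$. The right side is $O(L(\|w\|+1))$.

Every prescribed value $w$ has $w^T\zeta<0$. With $L$ fixed, we can therefore add the condition $F(t\zeta)=0$ for a sufficiently large $t>0$ and retain (4.2). Lemma 4.2 now gives an $L$-problem with these values.

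*Step 4: The run.* Start the limit scheme at $x_0$. We claim that $d_j=(\Gamma_j/\lambda_j)v$ for $j<m$. This holds for $j=0$. If it holds for $j$, the first trial point is $z_j$, it is accepted, and the next iterate is $x_j+t_jv\in\Omega$. For $j+1<m$, we then have

$$\frac1{\nu_{j+1}}=r+\frac{(1-p)\Gamma_j}{t_j}=\lambda_{j+1}.$$

Index $j+1$ is inactive because $1/p-1<\mu$ for large $L$. This proves the claim and gives $x_m=0$.

Since $m\to\infty$, (4.4) gives, for large $L$,

$$(1-\theta_m)L'g^Tu>\mu+1. \tag{4.7}$$

We have $Y_{m-1}^Tv=\Delta$. Since $b>g^Tu$ and $B<1$, (4.7) implies $\Delta>\mu\Gamma$. Thus $m$ is active. Also $1/\nu_m=r+\Delta/T=\Gamma/A$, and so

$$d_m=Af+\frac{(1-\theta_m)\Gamma^2}\Delta\,v=Af+Bv=u.$$

The trial point $u$ is accepted. By (4.3), $x_{m+1}=bf$ and $F_{m+1}=\rho g$.

Finally, $Y_m^Tu=\rho(\mu+g^Tu)$, so $m+1$ is active, and $1/\nu_{m+1}>\Gamma/b=L'$. By (4.7) and $\theta_{m+1}\le\theta_m$,

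$$\frac{F_{m+1}^Td_{m+1}}{\|F_{m+1}\|^2}>-\frac1{L'}+\frac{(1-\theta_{m+1})g^Tu}{\mu+1}>0.$$

The run is strict and breaks down, so Lemma 4.1 applies. ∎

**Lemma 4.4.** *Let $\delta\ge1$ and $0<\ell<1-\theta$. Then $\mu^0_{\rm loc}(L)\ge\ell L$ for all large $L$.*

*Proof.* Put $\mu=\ell L$ and $\varepsilon=1/\mu$. If $\delta=1$, take $G$ from Lemma 3.3 with a small $\phi>0$ and $g=(\cos2\phi,\sin2\phi)$. This is allowed because $g^Tx^+=\cos^2\phi>\cos2\phi$. If $\delta>1$, put $\phi=0$, $\xi=\delta$, $g=e=u=(1,0)$, $x^+=\delta u$ and

$$G(y)=\max\{-1,\ (1+\varepsilon)y_1/\delta-1\}\,u.$$

In both cases, for large $L$, $G$ is monotone and $(1/\xi+O(\varepsilon))$-Lipschitz, and it has a zero with positive first coordinate. The vector $G(u)$ is a negative multiple of $e$, and the other three relations in (3.1) hold.

Choose $\phi$ (when $\delta=1$), $\eta>0$ and $m\ge2$, independently of $L$, so that

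$$\ell<(1-\theta_{m+1})(1-\eta)(\cos^2\phi)\,g^Tu. \tag{4.8}$$

Put $\alpha=1/((1-\eta)\xi L)$. Fix an integer $j\ge0$ such that $t=\beta^j/r$ satisfies $1/(2\delta t)\ge r/\beta$. As $B$ ranges over $[1,2]$, the number

$$\nu(B)=\left(r+\frac{B-1}{\delta tB}\right)^{-1}$$

takes every value in $[\beta/r,1/r]$. For large $L$, we can therefore choose $B$ and an integer $i\ge0$ with $\alpha=\beta^i\nu(B)$. Put $T=\delta tB$ and

$$F(y)=G(y/\alpha)-(B-1)\min\{1,(-y_1)_+/T\}\,u.$$

This mapping is monotone and has a zero. Its Lipschitz constant is at most $(1-\eta)L+O(1)\le L$.

Start the limit scheme at $x_0=-(T+\delta B+(m-2)\delta B/r)u$. On the ray $\{su:s\le-T\}$, the mapping equals $-Bu$. Since $\delta\ge1$, each unit trial step ends no further along this ray than the next iterate. The first $m-1$ steps are therefore accepted at once, with lengths $\delta B,\delta B/r,\dots,\delta B/r$, and the indices $1,\dots,m-1$ are inactive. This gives $x_{m-1}=-Tu$ and $d_{m-1}=(B/r)u$.

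At this iteration, trial steps larger than $\beta^j$ have first coordinate at least $tB(1/\beta-\delta)$. By (4.1), this exceeds $\alpha/\beta$ for large $L$, so they are rejected. The step $\beta^j$ reaches $-(\delta-1)tBu$ and is accepted. Hence $x_m=0$.

Index $m$ is inactive because $B-1<\mu$, and $d_m=\nu(B)u$. By (3.1), the line search stops at $\alpha u$. Thus $x_{m+1}=\alpha x^+$ and $F_{m+1}=\varepsilon g$. Since $Y_m^Tu=1+\varepsilon g^Tu$, index $m+1$ is active. As in the proof of Theorem 3.4, $\nu_{m+1}<\delta\alpha$. By (4.8), for large $L$,

$$\frac{F_{m+1}^Td_{m+1}}{\|F_{m+1}\|^2}>-\frac1{(1-\eta)L\cos^2\phi}+\frac{(1-\theta_{m+1})g^Tu}{\mu+1}>0.$$

The run is strict, and Lemma 4.1 completes the proof. ∎

**Theorem 4.5.** *Under (4.1), with all parameters except $\mu$ fixed,*

$$\lim_{L\to\infty}\frac{\mu_{\rm loc}(L)}L=(1-\theta)\omega,\qquad \lim_{L\to\infty}\frac{\mu^0_{\rm loc}(L)}L=(1-\theta)\omega_0.$$

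*Moreover, for every $\delta\in(0,2)$, the constants $\omega$ and $\omega_0$ in Lemma 2.7 are best possible.*

*Proof.* The limits follow from (2.13), Lemmas 4.3 and 4.4, and $\mu_{\rm loc}\ge\mu^0_{\rm loc}$. For any $\delta$, the other parameters can be chosen to satisfy (4.1). A smaller constant in (2.9) would then give the same smaller constant in (2.13), contradicting the limits. ∎

**Remark 4.6.** The proofs of (2.13) and Theorem 4.5 also apply to the pure DY choice $\theta_k\equiv0$. The last term of (2.5) is then absent, so (2.13) bounds the global threshold too. For $\kappa=1$ and $\beta\delta<1$, this gives $\mu_{\rm glob}(L)\sim\omega L$. Thus the linear restriction comes from the DY term, and the larger global thresholds come from the CD term.

## 5. Conclusions

We have determined how far the convergence theory of MDY can extend. A restriction linking $\mu$ and $L$ cannot be avoided. For global convergence, $\mu$ must have order $L^{1+1/c}$ when $\delta<1$, and no $\mu$ suffices for large $L$ when $\delta\ge1$. Under (4.1), the local threshold is asymptotic to $(1-\theta)\omega L$, and convex constraints raise the constant when $\delta<1$. The angle estimate behind these results uses only monotonicity and the projection step, so it is available for other search directions. The exact thresholds for a given finite $L$, and the local constant outside (4.1), remain open.
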